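# Near-Optimal Covering with Random Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for nearest neighbor Q-learning scale with the covering time of the policy that collects the data. We ask how far this time can be reduced by replacing $\varepsilon$-greedy with the best possible exploration policy. We assume only that the transition density on $[0,1]^d$ is Lipschitz in the current state and that some policy covers the space. If the best policy covers at resolution $h$ in time $\widetilde O(h^{-\alpha})$, then every policy that gives each action probability at least $\kappa$ is slower by a factor $O(\log^\eta(1/h))$, where $\eta=\log(1/\kappa)/\log(1+1/\alpha)$. If the best covering time $L$ grows arbitrarily, the factor is at most $\exp\big((\frac d{d+1}+o(1))\log(1/\kappa)\log L/\log\log L\big)$. The exponent $\eta$ is optimal for every $\alpha>d$, and the constant $d/(d+1)$ is optimal. Consequently, for each such kernel, an $\varepsilon$-greedy sample path yields the optimal Q-function at every polynomial rate available to a learner who knows the kernel and chooses the actions, up to logarithms.

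## 1 Introduction

An algorithm that learns a Markov Decision Process (MDP) from one trajectory can only be accurate where that trajectory has been. For continuous state spaces, Shah and Xie [12] measure this by the *covering time*: the time needed to try every action in every ball of an $h$-net. Their bound for Nearest Neighbor Q-Learning is proportional to it. They bound the covering time of $\varepsilon$-greedy under additional minorization conditions, and suggest smart exploration as a way to do better.

There is good reason to expect large gains. In a combination lock, one wrong action undoes all progress, and random exploration is exponentially slower than directed exploration [15]. Such locks exist with continuous states. On $[0,1]$, let one action send $x$ to $x/(1+x)$, and let the other draw a uniform point of $[1/2,1]$. The best covering time is polynomial in $1/h$, whereas random actions need $2^{\Omega(1/h)}$ steps to approach the origin.

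This example violates the Lipschitz condition that [12] places on the transition density. There, the condition serves to control the bias of nearest neighbor averaging. We ask whether it also controls exploration: *in an MDP with a Lipschitz transition density, how much faster than $\varepsilon$-greedy can any policy cover the state space?*

**Summary of results.** We compare the *best* policy, which knows the kernel, with the *worst* policy that gives every action probability at least $\kappa$. The latter class contains $\varepsilon$-greedy with any rule for choosing the greedy action.

- **A sharp, small gap.** For each MDP, the ratio of the two covering times is polylogarithmic if the best one is polynomial in $1/h$, and it is always subpolynomial in the best one (Theorem 1). Examples match both bounds (Theorem 4).
- **A bound uniform over MDPs.** At every resolution, the worst covering time is polynomial in the best. For large Lipschitz constant $M_p$, the optimal degree is $\Theta(M_p^{d/(d+1)})$, whatever $\kappa$ and the number of actions (Theorems 2 and 4).
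- **The learning rate of each kernel.** The optimal Q-function can be learned to accuracy $\varepsilon$ in $\widetilde O(\varepsilon^{-\alpha-2})$ steps if and only if the best covering time is $\widetilde O(h^{-\alpha})$. In that case, nearest neighbor updates along an $\varepsilon$-greedy path attain this rate (Theorem 3).

The proofs rest on one observation. Nearby states have nearly the same transitions, so a state near an advanced stage of a lock offers a shortcut into the next stage. A long lock without shortcuts must therefore advance with rapidly shrinking probabilities, even under the correct actions. We make this precise by comparing two capacities of a set.

To our knowledge, this comparison has not been made before. Table 1 lists the conditions in the closest work, which Appendix A discusses.

**Table 1.** Conditions used to guarantee that undirected exploration suffices.

| Work | State space | Condition for exploration |
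|---|---|---|
| [8] | Finite | Bounds on the stationary law and Laplacian of the random walk |
| [4] | General, episodic | Bound on the myopic exploration gap |
| [12] | Continuous, Lipschitz | Minorization in a fixed number of steps |
| [16], bounded case | Continuous, Lipschitz | Multi-step density of the behavior chain bounded below |
| This work | Continuous, Lipschitz | Some policy has finite covering time |

## 2 Setup

**Notation.** Let $\mathcal X=[0,1]^d$, with the supremum distance $\rho$. Sets and functions are Borel, and integrals are with respect to Lebesgue measure. The notation $\widetilde O$ hides constants and powers of logarithms.

**Markov Decision Process.** The action set $\mathcal A$ is finite, with $|\mathcal A|\ge2$. Given the past and $(x_t,a_t)=(x,a)$, the next state has density $p(\cdot|x,a)$. We write $P_af(x)=\int p(y|x,a)f(y)\,dy$. Policies may be randomized and may use the whole history. The following is condition (A4) of [12].

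**Assumption 1.** There are a function $W\ge0$ and a number $M_p\ge1$ with $\int W\le M_p$ and
$$|p(y|x,a)-p(y|x',a)|\le W(y)\,\rho(x,x')\qquad\text{for all }x,x',y,a.$$

Rewards matter only for Theorem 3. They satisfy $R_t\in[0,1]$, and their mean is $M_r$-Lipschitz in the state, with $M_r>0$. The discount factor is $\gamma\in(0,1)$, and $\beta=1/(1-\gamma)$. By [12, Lemma 1], the optimal Q-function $Q^*$ takes values in $[0,\beta]$ and is Lipschitz in the state with constant $M_Q=M_r+\gamma\beta M_p$.

## 3 Covering Time and Capacity

### 3.1 Best and Worst Covering Times

For each $h\in(0,1]$, fix a maximal set of points $c_1,\dots,c_{N_h}\in\mathcal X$ at pairwise distance at least $h$. Let $\mathcal B_i=\{x\in\mathcal X:\rho(x,c_i)\le h\}$. Then $N_h\le(2/h)^d$, every state is at distance less than $h$ from some $c_i$, and every state lies in at most $3^d$ balls.

The pair $(\mathcal B_i,a)$ is *visited* at time $t$ if $x_t\in\mathcal B_i$ and $a_t=a$. Let $\tau_h$ be the least $n$ such that all pairs are visited at times $t<n$.

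**Definition 1.** Let $0<\kappa\le1/|\mathcal A|$. A policy is *$\kappa$-exploring* if it gives every action probability at least $\kappa$ after every history. Set
$$L_h^*=\sup_x\ \inf_{\pi}\ \mathbb E_x^\pi\tau_h,\qquad L_h^\kappa=\sup_x\ \sup_{\pi\ \kappa\text{-exploring}}\mathbb E_x^\pi\tau_h .$$

A $\kappa$-exploring policy remains so after any history. Hence $L_h^\kappa$ bounds its expected covering time from any time onward, as [12] requires. Also $3^{-d}N_h|\mathcal A|\le L_h^*\le L_h^\kappa$.

**Assumption 2.** $L_h^*<\infty$ for every $h$.

### 3.2 Splitting the Kernel

Let $h_0=1/(32M_p)$. Denote the points of the $h_0$-net by $z_i$, and let $i(x)$ index the one nearest to $x$, with ties broken by index. Define
$$\mu_{i,a}(y)=\big(p(y|z_i,a)-h_0W(y)\big)_+,\qquad \tilde p(y|x,a)=p(y|x,a)-\mu_{i(x),a}(y).$$
Assumption 1 gives
$$0\le\tilde p(y|x,a)\le2h_0W(y),\qquad\int\tilde p(y|x,a)\,dy\le\tfrac1{16}.\tag{1}$$
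Thus each step is either a restart from one of finitely many measures or, with small probability, a *remainder step* drawn from $\tilde p$.

### 3.3 Two Capacities

Let $\mathcal Rf(x)=\max_a\int\tilde p(y|x,a)f(y)\,dy$. By (1), $\mathcal R$ is a contraction. For a set $B$, let $v_B$ and $u_B$ be the unique bounded solutions of
$$v_B=\mathbf 1_B+\mathbf 1_{B^c}\mathcal Rv_B,\qquad u_B=\mathbf 1_B+\kappa\,\mathbf 1_{B^c}\mathcal Ru_B .$$
Both take values in $[0,1]$. The first is the best probability of reaching $B$ by remainder steps alone. The second charges a factor $\kappa$ for each step. Define
$$\operatorname{cap}(B)=\max_{i,a}\int\mu_{i,a}v_B,\qquad\operatorname{cap}_\kappa(B)=\max_{i,a}\int\mu_{i,a}u_B .$$

**Lemma 1.** *Under Assumption 1, $\operatorname{cap}$ is subadditive. For all sets $B$ and nonempty $B'$, and every action $a$,*
$$\operatorname{cap}(B')\inf_{B'}v_B\le\operatorname{cap}(B),\tag{2}$$
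$$P_av_B\le v_B-\tfrac{15}{16}\mathbf 1_B+\operatorname{cap}(B).\tag{3}$$
*For every policy, initial state $x_0$ and integrable stopping time $S$,*
$$\tfrac{15}{16}\,\mathbb E\,\#\{t<S:x_t\in B\}\le v_B(x_0)+\operatorname{cap}(B)\,\mathbb ES.\tag{4}$$

Let $\chi_1\le\dots\le\chi_{N_h}$ be the numbers $\operatorname{cap}(\mathcal B_i)$ in increasing order, and put
$$\Phi_h=\frac1{\chi_1},\qquad\Psi_h=\max_n\frac{\log(2n)}{\chi_n},\qquad L_0=L^\kappa_{h_0/4}.$$
The next three propositions hold under Assumptions 1 and 2. The first says that $\operatorname{cap}$ limits every policy. The second says that exploring policies attain $\operatorname{cap}_\kappa$. The third, which is the main step, compares the two.

**Proposition 1.** *We have $\Phi_h\le2L_h^*$ and $\Psi_h\le C_dL_h^*$, where $C_d$ depends only on $d$.*

**Proposition 2.** *If $\Gamma\ge1$ and $\operatorname{cap}(\mathcal B_i)\le\Gamma\operatorname{cap}_\kappa(\mathcal B_i)$ for all $i$, then $L_h^\kappa\le CL_0\Gamma\Psi_h$, where $C$ depends only on $\kappa$ and $|\mathcal A|$.*

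**Proposition 3.** *For every set $B$ with $\chi=\operatorname{cap}(B)>0$, there is an integer $n\ge0$ such that $\operatorname{cap}(B)\le2\kappa^{-n-2}\operatorname{cap}_\kappa(B)$ and the following hold.*

*(a) If $\Phi_r=\widetilde O(r^{-\alpha})$ as $r\to0$, then $n\le\log\log(e/\chi)/\log(1+1/\alpha)+C$, with $C$ independent of $B$.*

*(b) If $n\ge1$, then $\big(n^{1+1/d}/(90M_p)\big)^n\le1/\chi$.*

### 3.4 A Nearest Neighbor Learner

To turn covering into learning, we use phased Q-learning [6] with the nearest neighbor updates of [12].

> **Policy 1.** The inputs are $h$, an accuracy $\varepsilon\in(0,1)$, and a sample path.
>
> Set $J=\lceil\beta\log(1/\varepsilon)\rceil$, $m=\lceil\beta^2\varepsilon^{-2}\log(16JN_h|\mathcal A|)\rceil$ and $Q^0=0$. For $j=1,\dots,J$:
>
> 1. Follow the path until every pair $(\mathcal B_i,a)$ has received $m$ new visits.
> 2. Let $Q^j(c_i,a)$ be the average of $R_t+\gamma\max_bQ^{j-1}(x_{t+1},b)$ over the first $m$ of these visits.
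> 3. Extend $Q^j$ to $\mathcal X$ by using the nearest $c_i$.
>
> Return $Q^J$.

## 4 Main Results

**Theorem 1.** *Fix $\kappa$ and an MDP satisfying Assumptions 1 and 2. Let $h\to0$.*

*(a) If $L_h^*=\widetilde O(h^{-\alpha})$ for some $\alpha\ge d$, then*
$$\frac{L_h^\kappa}{L_h^*}=O\big(\log^\eta(1/h)\big),\qquad\eta=\frac{\log(1/\kappa)}{\log(1+1/\alpha)}.$$

*(b) With no condition on the growth of $L_h^*$,*
$$\frac{L_h^\kappa}{L_h^*}\le\exp\left(\Big(\frac d{d+1}+o(1)\Big)\log\frac1\kappa\cdot\frac{\log L_h^*}{\log\log L_h^*}\right).$$

The proof is in Appendix D. Its constants involve $L_0$, the covering time at one fixed coarse resolution. The next theorem, proved in Appendix E, bounds this quantity too.

**Theorem 2.** *There is a constant $C=C(d,|\mathcal A|,\kappa,M_p)$ such that, for every MDP satisfying Assumption 1 and every $h$,*
$$L_h^\kappa\le C\,(L_h^*)^{71M_p^{d/(d+1)}}.$$

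**Dependence on the MDP.** In Theorem 1, the constants depend on the kernel only through $M_p$, $L_0$ and, in part (a), the constants in the growth hypothesis. Smart exploration can save a great deal at the coarse resolution. Refining the resolution adds little to that saving.

**Comparison with minorization bounds.** Proposition 2 of [12] assumes that $m$ suitable actions produce a minorization, and its bound for $\varepsilon$-greedy is exponential in $m$. Under that hypothesis, repeatedly playing those actions gives a bound on $L_h^*$ that is linear in $m$. Theorem 2 then gives a bound polynomial in $m$, at the price of higher powers of the other parameters.

### 4.1 Learning Rates and Lower Bounds

Fix the kernel $p$, together with $\gamma$ and $M_r$. Consider a learner who knows $p$, chooses the initial state and all actions, and observes $T$ steps. Let $T^*(\varepsilon)$ be the least $T$ for which such a learner can achieve $\|\hat Q-Q^*\|_\infty\le\varepsilon$ with probability at least $3/4$, for every admissible reward law.

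**Theorem 3.** *Under Assumptions 1 and 2, for any $\kappa$ and $\alpha\ge d$, the following are equivalent.*

1. *$L_h^*=\widetilde O(h^{-\alpha})$.*
2. *$T^*(\varepsilon)=\widetilde O(\varepsilon^{-\alpha-2})$.*
3. *On the path of every $\kappa$-exploring policy, Policy 1 with suitable inputs returns an $\varepsilon$-accurate estimate within $\widetilde O(\varepsilon^{-\alpha-2})$ steps, with probability at least $3/4$.*

*Whether or not these hold, Policy 1 on any such path attains accuracy $C\varepsilon$ within $T^*(\varepsilon)^{1+o(1)}$ steps with probability at least $3/4$, where $C=2\beta(1+3M_Q/M_r)$.*

The lower bound of [12] is built on the uniform kernel, for which $\alpha=d$. Theorem 3 applies to each kernel separately. It is proved in Appendix F.

Our lower bounds, proved in Appendix G, use the policy $\pi_\kappa$ that draws actions independently of the past, giving probability $\kappa$ to each action other than action 2. This is $\varepsilon$-greedy with a fixed greedy action, and it is the purely random policy when $\kappa=1/|\mathcal A|$. Write $L_h(\pi_\kappa)=\sup_x\mathbb E_x^{\pi_\kappa}\tau_h$.

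**Theorem 4.** *Fix $d$, $\mathcal A$ and $\kappa$. There are MDPs satisfying Assumptions 1 and 2 with the following properties.*

*(a) For each $\alpha>d$, there is an MDP with $L_h^*=O(h^{-\alpha})$ and $L_h(\pi_\kappa)=\Omega(h^{-\alpha}\log^\eta(1/h))$ along a sequence $h\to0$.*

*(b) There is an MDP for which $L_h(\pi_\kappa)/L_h^*$ equals the right side of Theorem 1(b) along a sequence $h\to0$.*

*(c) For each $M_p\ge32$, there are $h,c>0$ and MDPs with constant $M_p$ and arbitrarily large $L_h^*$ such that $L_h(\pi_\kappa)\ge c\,(L_h^*)^{M_p^{d/(d+1)}/64}$.*

## 5 Conclusions

The regularity that justifies nearest neighbor regression also makes random exploration nearly optimal at fine resolutions. For a fixed MDP, smart exploration cannot improve a polynomial rate for covering or for estimating $Q^*$, although it can gain an unbounded factor.

We have not shown that $\eta$ is optimal at the endpoint $\alpha=d$, and the degree in Theorem 2 is determined only up to a universal factor. We have not optimized the dependence on $\beta$. Our results concern estimation, and make no claim about regret.

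## References

[1] A. Al Marjani, A. Garivier and A. Proutiere. Navigating to the best policy in Markov decision processes. arXiv:2106.02847, 2021.

[2] K. B. Athreya and P. Ney. A new approach to the limit theory of recurrent Markov chains. *Trans. Amer. Math. Soc.*, 1978.

[3] D. Belomestny. When does noise make optimal planning easier? arXiv:2612.32437, 2026.

[4] C. Dann, Y. Mansour, M. Mohri, A. Sekhari and K. Sridharan. Guarantees for epsilon-greedy reinforcement learning with function approximation. *ICML*, 2022.

[5] E. Even-Dar and Y. Mansour. Learning rates for Q-learning. *JMLR*, 2003.

[6] M. Kearns and S. Singh. Finite-sample convergence rates for Q-learning and indirect algorithms. *NIPS 11*, 1999.

[7] D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*, second edition. AMS, 2017.

[8] Y. Liu and E. Brunskill. When simple exploration is sample efficient: identifying sufficient conditions for random exploration to yield PAC RL algorithms. arXiv:1805.09045, 2018.

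[9] E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete*, 1978.

[10] Y. Peng. Hitting-time bounds for asynchronous Q-learning. arXiv:2610.13901, 2026.

[11] D. Revuz. *Markov Chains*. North-Holland, 1984.

[12] D. Shah and Q. Xie. Q-learning with nearest neighbors. *NeurIPS*, 2018. arXiv:1802.03900.

[13] C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 1982.

[14] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[15] S. D. Whitehead. Complexity and cooperation in Q-learning. *International Workshop on Machine Learning*, 1991.

[16] P. Zhao and L. Lai. Minimax optimal Q learning with nearest neighbors. arXiv:2308.01490, 2023.

## Appendix A. Related works

Covering times entered the analysis of Q-learning through Even-Dar and Mansour [5]. Peng [10] gives recent finite-state bounds in terms of hitting times. Both take the exploration quality of the behavior policy as an input. For continuous states, Zhao and Lai [16] improve the rate of [12] to $\widetilde O(\varepsilon^{-d-2})$ when a multi-step density of the behavior chain is bounded below. Up to logarithms, this matches the lower bound that [12] derives from Stone [13]. Neither paper compares exploration policies for a general kernel.

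Liu and Brunskill [8] are closest to our question. They bound the covering length of the random policy in finite MDPs, and point out that a small diameter does not suffice. Theorem 2 shows that under Assumption 1, fast covering by some policy does suffice. Dann et al. [4] analyze episodic $\varepsilon$-greedy through a complexity measure tailored to it. Al Marjani et al. [1] study forced exploration in finite communicating MDPs.

Several of our tools are classical. Kernel splitting is due to Nummelin [9] and Athreya and Ney [2]. The function $v_B$ is a controlled version of the reduced function of potential theory [11]. The passage from hitting to covering uses coupon collector arguments [7], and Appendix F uses the two-point method [14]. Belomestny [3] also separates a transition law into a coarse part and a remainder that is small in total variation. His purpose is to shorten a planning recursion when a simulator can be queried at any state, so exploration does not arise.

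## Appendix B. Proof of Lemma 1

The operator $\mathcal R$ is monotone, subadditive and positively homogeneous. The function $v_B$ satisfies $v_B\ge\mathcal Rv_B$ everywhere, and it is the increasing limit of the iterates of its defining equation started from zero. It is therefore the least bounded $f$ with $f\ge\mathbf 1_B$ and $f\ge\mathcal Rf$.

Minimality gives $v_{B\cup B'}\le v_B+v_{B'}$ and $(\inf_{B'}v_B)\,v_{B'}\le v_B$. Integrating against $\mu_{i,a}$ yields subadditivity and (2).

The splitting gives $P_av_B\le\mathcal Rv_B+\operatorname{cap}(B)$. Off $B$ we have $\mathcal Rv_B=v_B$. On $B$ we have $\mathcal Rv_B\le1/16=v_B-15/16$. This proves (3). Summing (3) along the path up to time $S\wedge t$, and letting $t\to\infty$, gives (4). ∎

## Appendix C. Bounds on Covering Time

### C.1 Proof of Proposition 1

If $\mathcal B_i=\mathcal X$, its capacity is at least $15/16$. Otherwise, start outside $\mathcal B_i$, where $v_{\mathcal B_i}\le1/16$. Apply (4) with $S=\tau_h$ and take the infimum over policies. This gives $\operatorname{cap}(\mathcal B_i)L_h^*\ge7/8$. Hence $\Phi_h\le2L_h^*$.

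Now fix $n\ge8\cdot3^d$, an initial state, and a policy with $\mathbb E\tau_h<\infty$. Consider the $n$ balls of smallest capacity. Divide time into stages: a stage that begins with $m$ of these balls not yet entered ends once at most $m/2$ remain.

Suppose $m\ge8\cdot3^d$. One step enters at most $3^d$ balls. So the stage ends with at least $m/4$ balls remaining, and it contains at least $m/(2\cdot3^d)$ visits to the union of the $m$ balls. That union has capacity at most $m\chi_n$. Conditionally on the past, (4) shows that the length $S$ of the stage satisfies
$$m\chi_n\,\mathbb ES\ge\frac{15m}{32\cdot3^d}-1\ge\frac m{3^{d+1}}.$$
The first $1+\lfloor\log_4(n/(8\cdot3^d))\rfloor$ stages always have $m\ge8\cdot3^d$. Therefore
$$\chi_nL_h^*\ge3^{-d-1}\log_4\frac n{8\cdot3^d}.$$
Together with $\chi_nL_h^*\ge1/2$ for all $n$, this proves $\Psi_h\le C_dL_h^*$. ∎

### C.2 Proof of Proposition 2

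We may assume $L_0<\infty$. Fix a ball $B$ and a $\kappa$-exploring policy. Let $\sigma=\min\{t\ge0:x_t\in B\}$, and let $(i^*,a^*)$ attain $\operatorname{cap}_\kappa(B)$. Call a step *marked* if $i(x_t)=i^*$ and $a_t=a^*$.

Let $\mathcal F_t$ be the history including $x_t$ but not $a_t$. The action attaining $\mathcal Ru_B(x_t)$ has probability at least $\kappa$. So for $t<\sigma$,
$$\mathbb E[u_B(x_{t+1})\mid\mathcal F_t]\ge u_B(x_t)+\operatorname{cap}_\kappa(B)\Pr(t\text{ is marked}\mid\mathcal F_t).$$
Since $0\le u_B\le1$, the number $Z$ of marked steps before $\sigma$ has $\mathbb EZ\le1/\operatorname{cap}_\kappa(B)$.

The cell $\{x:i(x)=i^*\}$ contains every state at distance less than $h_0/2$ from $z_{i^*}$. It therefore contains a ball of the $(h_0/4)$-net. Cut time into blocks, each ending at the next marked step. Each block has conditional mean length at most $L_0$. Time $\sigma$ lies in block $Z+1$, and the event $\{Z+1\ge j\}$ is known when block $j$ starts. Hence
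$$\mathbb E(\sigma+1)\le L_0(1+\mathbb EZ)\le2L_0/\operatorname{cap}_\kappa(B).$$

At each visit to $B$, a given action has probability at least $\kappa$. Put $H=2L_0\Gamma\Psi_h/\kappa$. From any history, the mean number of steps needed to visit a given pair whose ball has capacity $\chi_n$ is then at most
$$m_n:=\frac{2L_0\Gamma}{\kappa\chi_n}\le\frac H{\log(2n)}.$$
Apply Markov's inequality on successive intervals of length $\lceil em_n\rceil\le4m_n$. The pair is unvisited after $4sH$ steps with probability at most $e(2n)^{-s}$. A union bound gives $\Pr(\tau_h>4sH)\le5|\mathcal A|2^{-s}$ for $s\ge2$. Integrating over $s$ completes the proof. ∎

## Appendix D. Proof of the Main Result: Theorem 1

The proof has three steps.

**Step 1.** We study the part of $v_B$ that exceeds $\kappa^{-k}u_B$.

**Step 2.** We use the Lipschitz condition to show that this excess shrinks rapidly with $k$. This gives Proposition 3.

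**Step 3.** We combine the three propositions.

### D.1 The Excess Functions

We state this step for a general kernel, because Theorem 2 also needs it.

**Lemma 2.** *Let $0\le\tilde p\le p$ be any kernel, and define $\mathcal R$ from it as before. Let $B$ satisfy $\int_{B^c}\tilde p(y|x,a)\,dy\le1/16$ for all $x,a$. Let $0\le v\le1$ and let $u\ge0$ be bounded. Suppose that $v\le u$ on $B$, and that $v\le\mathcal Rv$ and $u\ge\kappa\mathcal Ru$ off $B$. Put*
$$w_k=(v-\kappa^{-k}u)_+,\qquad b_k=\|w_k\|_\infty,\qquad E_k=\{w_k>0\}.$$
*For an integrable $g\ge0$, put $\omega_k=\int_{E_{k-1}\setminus E_{k+1}}g$. Then $\sum_{k\ge1}\omega_k\le2\int g$, and for $k\ge1$:*

*(i) $w_k\le\mathcal Rw_{k-1}$ and $b_k\le b_{k-1}/16$;*

*(ii) $v\le2w_k$ on $E_{k+1}$;*

*(iii) $\int gw_{k-1}\le\omega_kb_{k-1}+2\int gw_k$;*

*(iv) if $\tilde p(\cdot|x,a)\le g$ for all $x,a$, then $b_k\le\big(\frac4k\int g\big)^k$.*

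*Proof.* The sets $E_k$ decrease, so each point lies in at most two of the sets $E_{k-1}\setminus E_{k+1}$. This bounds $\sum\omega_k$.

Every $w_k$ vanishes on $B$. Off $B$,
$$v\le\mathcal R\big(w_{k-1}+\kappa^{-(k-1)}u\big)\le\mathcal Rw_{k-1}+\kappa^{-k}u,$$
which proves (i). On $E_{k+1}$ we have $\kappa^{-k}u<\kappa v\le v/2$, which proves (ii). For (iii), use $w_{k-1}\le v\le2w_k$ on $E_{k+1}$, and $w_{k-1}\le b_{k-1}$ on the rest of $E_{k-1}$.

For (iv), apply (iii) with $\tilde p(\cdot|x,a)$ in place of $g$. With (i), this gives $b_k\le\omega_kb_{k-1}+b_k/8$, so $b_k\le2\omega_kb_{k-1}$. Multiply these inequalities, and use $b_0\le1$ and the inequality of arithmetic and geometric means. ∎

### D.2 Proof of Proposition 3

Apply Lemma 2 to the kernel in (1), with $v=v_B$, $u=u_B$ and $g=W$. By (i), the indices $k\ge1$ with $b_k\ge8\chi$ form a finite, possibly empty, interval $\{1,\dots,n\}$, and $b_{n+2}\le\chi/2$. Hence $v\le\kappa^{-n-2}u+\chi/2$. Each $\mu_{i,a}$ has mass at most one, so
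$$\chi\le\kappa^{-n-2}\operatorname{cap}_\kappa(B)+\chi/2 .$$
This is the claimed comparison. It remains to bound $n$.

**A recursion.** For $1\le k\le n$, choose $\xi_k$ with $w_k(\xi_k)\ge\frac34b_k$. Set
$$r_k=\min\big\{2h_0,\ \operatorname{dist}\big(\xi_k,\{v\le b_k/4\}\big)\big\},$$
where the distance to the empty set is infinite. We claim that
$$b_k\le4\,r_k\,\omega_k\,b_{k-1}.\tag{5}$$

Since $2r_kM_p\le1/8$, part (iii) gives
$$r_k\int Ww_{k-1}\le r_k\omega_kb_{k-1}+b_k/8.\tag{6}$$
If $r_k=2h_0$, then (i) and (1) show that $b_k$ is at most the left side of (6), and (5) follows.

Suppose $r_k<2h_0$. For any $x'$, part (i), Assumption 1, the bound $w_{k-1}\le v$ and (3) give
$$w_k(\xi_k)\le\max_aP_aw_{k-1}(\xi_k)\le v(x')+\chi+\rho(\xi_k,x')\int Ww_{k-1}.$$
Take $x'\in\{v\le b_k/4\}$ with $\rho(\xi_k,x')$ tending to $r_k$. Using $\chi\le b_k/8$ and (6), we get
$$\tfrac34b_k\le\tfrac14b_k+\tfrac18b_k+r_k\omega_kb_{k-1}+\tfrac18b_k,$$
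which is (5).

**Part (a).** Suppose $\Phi_r\le C_0r^{-\alpha}\log^\nu(1/r)$ for small $r$, with $\nu\ge0$. Put $\lambda=1+1/\alpha$ and $\zeta_k=\log(b_k/\chi)$. For $1\le k\le n$, consider
$$r=e^{-\zeta_k/\alpha}\,\zeta_k^{(\nu+1)/\alpha}.$$
If $\zeta_k$ is at least a sufficiently large constant $\zeta^*$, then $\Phi_r<e^{\zeta_k}/4$. By (2), the infimum of $v$ on a ball of the $r$-net containing $\xi_k$ is at most $\chi\Phi_r<b_k/4$. Hence $r_k\le2r$, and (5) gives $b_k\le8M_prb_{k-1}$. Taking logarithms, and enlarging $\zeta^*$ if necessary,
$$\zeta_{k-1}\ge\lambda\zeta_k-\frac{\nu+1}\alpha\log\zeta_k-\log(8M_p)\ge\lambda\big(1-\zeta_k^{-1/2}\big)\zeta_k\ge\sqrt\lambda\,\zeta_k .\tag{7}$$

Let $m$ be the number of indices $k\in\{1,\dots,n\}$ with $\zeta_k\ge\zeta^*$. By (i), these are the first $m$ indices, and $n\le m+O(1)$. By (7), $\sum_{k=1}^m\zeta_k^{-1/2}=O(1)$, so $\prod_{k=1}^m(1-\zeta_k^{-1/2})$ is at least a positive constant. If $m\ge1$, iterating (7) gives
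$$\log(1/\chi)\ge\zeta_0\ge c\lambda^m$$
with $c>0$ independent of $B$. This proves (a).

**Part (b).** Let $k+2\le j\le n$. Then $\xi_j\in E_{k+2}$, so (ii) and (i) give $v(\xi_j)\le2b_{k+1}\le b_k/8$. Therefore $r_k\le\rho(\xi_k,\xi_j)$.

Partition $\mathcal X$ into $\ell^d$ cubes of side $1/\ell$. Among the indices whose points $\xi_k$ lie in one cube, all but the last two have $r_k\le1/\ell$. Thus $\#\{k:r_k>1/\ell\}\le2\ell^d$ for every integer $\ell\ge1$.

For $m\ge3$, take the largest integer $\ell<(m/2)^{1/d}$. It satisfies $\ell\ge m^{1/d}/4$, so the $m$-th largest $r_k$ is at most $4m^{-1/d}$. This bound is trivial for $m\le2$. Consequently
$$\prod_{k=1}^nr_k\le4^n(n!)^{-1/d}\le(4e\,n^{-1/d})^n,\qquad\prod_{k=1}^n\omega_k\le(2M_p/n)^n .$$
Multiplying (5) over $k$ gives $\chi\le b_n\le(32eM_pn^{-1-1/d})^n$. Since $32e<90$, this proves (b). ∎

### D.3 Completing the Proof

Theorem 2, whose proof uses only Lemma 2, shows that $L_0<\infty$. Let $n_h$ be the largest integer supplied by Proposition 3 over the balls of the $h$-net. Proposition 2 gives
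$$L_h^\kappa\le CL_0\,\kappa^{-n_h}\Psi_h .\tag{8}$$
By Proposition 1, $\Psi_h\le C_dL_h^*$ and $\Phi_h\le2L_h^*$.

In case (a), $\Phi_h=\widetilde O(h^{-\alpha})$. Proposition 3(a) gives $n_h\le\log\log(1/h)/\log(1+1/\alpha)+O(1)$, so $\kappa^{-n_h}=O(\log^\eta(1/h))$.

In case (b), if $n_h\ge1$, Proposition 3(b) gives
$$n_h\big((1+1/d)\log n_h-\log(90M_p)\big)\le\log(2L_h^*).$$
Since $L_h^*\to\infty$, it follows that $n_h\le(\frac d{d+1}+o(1))\log L_h^*/\log\log L_h^*$. Substituting into (8) proves the theorem. ∎

## Appendix E. Proof of Theorem 2

Put $L=L_h^*$, which we may assume finite, and $\bar M=M_p^{d/(d+1)}$. Constants below depend only on $d,|\mathcal A|,\kappa,M_p$.

Fix a ball $B$. Let $u$ be the bounded solution of $u=\mathbf 1_B+\kappa\mathbf 1_{B^c}\max_aP_au$, now with the full kernel. Then $P_au\le u/\kappa$ everywhere. Every transition density is bounded by $g=W+\sum_ap(\cdot|0,a)$, and $\int g\le M_p+|\mathcal A|$.

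Let $n$ be the least positive integer with $(4(M_p+|\mathcal A|)/n)^n\le1/(4L)$, and set $\Lambda=32L\kappa^{-n-1}$. Since $n=o(\log L)$ as $L\to\infty$, we have $\Lambda\le CL^{69/68}$. Define
$$U_j=\{u>\Lambda^{1-j}\},\qquad G_j=U_{j+1}\setminus U_j .$$
Suppose that $u(x^\circ)\le\Lambda^{-J}$ for some state $x^\circ$ and integer $J\ge2$. We bound $J$.

**Step 1. Each layer retains mass.** We claim that for $2\le j\le J$ there are $\xi_j\in G_j$ and an action $a_j$ with $P_{a_j}\mathbf 1_{G_j}(\xi_j)>1/16$.

Suppose this fails for some $j$. Let $\tilde p(y|x,a)=\mathbf 1_{G_j}(x)\,p(y|x,a)\,\mathbf 1_{U_{j+1}}(y)$, and let $v$ be the least nonnegative solution of $v=\mathbf 1_{U_j}+\mathcal Rv$. Then $v\le1$, and $v$ vanishes outside $U_{j+1}$. Since $B\subseteq U_j$, Lemma 2 applies with target $U_j$ and the functions $v$ and $\Lambda^{j-1}u$. Part (iv) gives
$$v\le\kappa^{-n}\Lambda^{j-1}u+\frac1{4L}.$$
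For $x\notin U_{j+1}$, this implies $P_av(x)\le\kappa^{-n-1}\Lambda^{-1}+1/(4L)\le1/(2L)$. For $x\in G_j$, we have $P_av(x)\le v(x)$. So $P_av\le v+1/(2L)$ off $U_j$.

Now $v(x^\circ)=0$ and $v=1$ on $U_j$. By optional stopping, every policy needs expected time at least $2L$ to reach $U_j$ from $x^\circ$. This contradicts the definition of $L$.

**Step 2. There are few layers.** For $2\le j$ and $j+2\le i\le J$,
$$P_{a_j}\mathbf 1_{G_j}(\xi_i)\le\Lambda^ju(\xi_i)/\kappa\le1/(\kappa\Lambda)\le1/32 .$$
Step 1 and Assumption 1 then give $\rho(\xi_i,\xi_j)\int_{G_j}W\ge1/32$.

Partition $\mathcal X$ into $\ell^d$ cubes of side $1/\ell$. All but $2\ell^d$ of the indices $j$ have such an $i$ with $\xi_i$ in the same cube as $\xi_j$. For these, $\int_{G_j}W\ge\ell/32$. The sets $G_j$ are disjoint, so with $\ell=\lfloor M_p^{1/(d+1)}\rfloor$,
$$J-1\le2\ell^d+32M_p/\ell\le66\bar M .$$
This excludes $J=\lfloor68\bar M\rfloor$. Hence $u\ge\underline u:=\Lambda^{-68\bar M}\ge cL^{-69\bar M}$ everywhere.

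**Step 3. Covering.** Let $u^{(m)}$ be the $m$-th iterate of the equation for $u$, started from $\mathbf 1_B$. Then $u^{(m)}\ge u-\kappa^{m+1}$. By induction on $m$, every $\kappa$-exploring policy started at $x$ reaches $B$ by time $m$ with probability at least $u^{(m)}(x)$.

Choose $m\le C\log(2L)$ with $\kappa^{m+1}\le\underline u/2$. From any history, a given pair is visited within $2(m+1)/(\kappa\underline u)$ steps in expectation. There are at most $3^dL$ pairs. Summing over them gives $L_h^\kappa\le CL^{69\bar M+2}\le CL^{71\bar M}$. ∎

## Appendix F. Proof of Theorem 3

Let $\varepsilon\le\min\{1/12,M_r/3\}$ and $h=3\varepsilon/M_r$.

**Step 1. A lower bound for every learner.** Fix a ball $\mathcal B_i$. Let rewards be Bernoulli and conditionally independent of the next state. In model 0 their mean is $1/2$. In model 1 it is $1/2+M_r(h-\rho(x,c_i))_+$.

Then $Q^*(c_i,a)$ equals $\beta/2$ in model 0 and is at least $\beta/2+3\varepsilon$ in model 1. A successful learner distinguishes the models, so the two laws of its data have total variation distance at least $1/2$. By Pinsker's inequality, their Kullback–Leibler divergence is at least $1/2$.

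Only visits to $\mathcal B_i$ contribute to the divergence, and each contributes at most $-\frac12\log(1-36\varepsilon^2)\le24\varepsilon^2$. The expected number of such visits in model 0 is therefore at least $1/(48\varepsilon^2)$. By (4),
$$\operatorname{cap}(\mathcal B_i)\,T^*(\varepsilon)\ge\frac{15}{768\varepsilon^2}-1\ge\frac1{80\varepsilon^2}.$$
Hence
$$\Phi_h\le80\,\varepsilon^2T^*(\varepsilon).\tag{9}$$

**Step 2. Analysis of Policy 1.** Let $e_j=\|Q^j-Q^*\|_\infty$. The terms averaged for $(c_i,a)$ in phase $j$ lie in $[0,\beta]$. Given the history up to and including the corresponding visit, each has mean within $\gamma e_{j-1}+M_Qh$ of $Q^*(c_i,a)$.

The visit times are stopping times, and the number of terms is fixed. By the Azuma–Hoeffding inequality and a union bound, with probability at least $7/8$, every average is within $\varepsilon$ of the average of its conditional means. On this event, $e_j\le\gamma e_{j-1}+2M_Qh+\varepsilon$. Therefore $e_J\le2\beta(M_Qh+\varepsilon)=C\varepsilon$.

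Each phase needs at most $m$ successive coverings. By Markov's inequality, with probability at least $7/8$ the total number of steps is at most
$$8JmL_h^\kappa=O\big(\varepsilon^{-2}\log^2(1/\varepsilon)\,L_h^\kappa\big).\tag{10}$$

**Step 3. Conclusion.** Statement 1 implies statement 3 by Theorem 1(a) and (10), after rescaling $\varepsilon$. Statement 3 implies statement 2 by definition.

If statement 2 holds, (9) gives $\Phi_h=\widetilde O(h^{-\alpha})$. Since $\Psi_h\le\Phi_h\log(2N_h)$, Proposition 3(a) and (8) give $L_h^*\le L_h^\kappa=\widetilde O(h^{-\alpha})$. This is statement 1.

In general, (9) and $\Phi_h\ge1$ give $T^*(\varepsilon)\ge1/(80\varepsilon^2)$, so powers of $\log(1/\varepsilon)$ are $T^*(\varepsilon)^{o(1)}$. By (9) and Proposition 3(b), so is $\kappa^{-n_h}$. Then (8) gives $L_h^\kappa\le\varepsilon^2T^*(\varepsilon)^{1+o(1)}$, and (10) proves the last claim. ∎

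## Appendix G. Proof of Theorem 4

We use the following fact. If a path starts outside a set and lies in it with probability at most $q$ at each time, then its mean hitting time is at least $\sum_{t\ge0}(1-tq)_+\ge1/(2q)$.

**Step 1. A Lipschitz lock.** Take cubes $D_1',D_2',\dots\subseteq\mathcal X$ with disjoint interiors and sides $2s_j$, where $s_j$ is nonincreasing. Let $o_j$ be the center of $D_j'$, and let $D_j$ be the concentric cube of side $s_j$. Put $D_0=\mathcal X\setminus\bigcup_{j\ge2}D_j$, which contains $D_1$.

Let $f_j$ be the uniform density on $D_j$. Let $\phi_j(x)=(1-2\rho(x,o_j)/s_j)_+$, which vanishes outside $D_j$ and has mean $1/(d+1)$ on it. Choose $p_j\in(0,1]$ with $\sum_jp_j/s_j<\infty$, and set
$$p(y|x,1)=f_0(y)+\sum_{j\ge1}p_j\phi_j(x)\big(f_{j+1}(y)-f_0(y)\big),\qquad p(y|x,a)=f_0(y)\quad(a\ne1).$$
Assumption 1 holds with $W=\sum_j(2p_j/s_j)(f_{j+1}+f_0)$. Write $q_k=\prod_{j<k}\frac{p_j}{d+1}$.

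Run $\pi_\kappa$ from a corner of $\mathcal X$. Conditionally on lying in $D_j$, the state is uniform there. Hence for $j\ge1$,
$$\Pr(x_{t+1}\in D_{j+1})=\frac{\kappa p_j}{d+1}\Pr(x_t\in D_j),$$
and so $\Pr(x_t\in D_k)\le\kappa^{k-1}q_k$. If $h\le s_k/4$, then $D_k$ contains a ball of the $h$-net. Therefore
$$L_h(\pi_\kappa)\ge\frac1{2\kappa^{k-1}q_k}\qquad\text{for }h\le s_k/4.\tag{11}$$

**Step 2. A good policy for the lock.** We claim that, with $C$ independent of $h$,
$$L_h^*\le Ch^{-d}\log\frac eh+C\sum_{j\ge2:\ s_j>h/8}\frac1{q_j}\Big(\frac{s_j}h\Big)^d\log\frac{16s_j}h .\tag{12}$$
In particular, Assumption 2 holds.

Call $D_j$ *large* if $j=0$, or if $j\ge2$ and $s_j>h/8$. Each ball contains a cube $F$ of side $h$. Let $F^\circ$ be the concentric cube of side $h/2$. If a cube $D_j$ with $j\ge2$ and $s_j\le h/8$ meets $F^\circ$, then $D_j'\subseteq F$. Its shell $D_j'\setminus D_j$ lies in $D_0$ and has at least the volume of $D_j$.

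Let $V$ be the total volume of these small cubes. The large sets then occupy volume at least $\max\{(h/2)^d-V,\,V\}\ge\frac12(h/2)^d$ in $F$. The number of large sets meeting $F$ is bounded in terms of $d$. So we can assign each ball to a large set that it meets in volume at least $c_dh^d$.

To cover the balls assigned to $D_j$, $j\ge2$, repeat the following trial. Play action 2. Then play action 1 for as long as the path moves through $D_1,D_2,\dots$ in order. On reaching $D_j$, play the action that is to be covered.

A trial has bounded mean length, and it reaches a uniform point of $D_j$ with probability at least $s_1^dq_j$. It therefore hits each assigned ball with probability at least $cq_j(h/s_j)^d$. There are at most $C(s_j/h)^d$ such balls. The coupon collector bound and Wald's identity give the $j$-th term of (12). Balls assigned to $D_0$ need only action 2 followed by the desired action, which gives the first term.

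**Step 3. Proof of (a).** Set $p_j=2^{-j}s_j$ and $s_{j+1}=s_j(p_j/(d+1))^{1/\alpha}$. Then $s_{j+1}\le2^{-1/\alpha}s_j$, so the cubes fit along the diagonal when $s_1$ is small. Also $q_j=(s_j/s_1)^\alpha$.

The $j$-th term of (12) is a constant multiple of $h^{-\alpha}(h/s_j)^{\alpha-d}\log(16s_j/h)$. Since $\alpha>d$ and the $s_j$ decrease at least geometrically, $L_h^*=O(h^{-\alpha})$.

With $\lambda=1+1/\alpha$,
$$\log\frac1{s_{j+1}}=\lambda\log\frac1{s_j}+\frac{j\log2+\log(d+1)}\alpha .$$
Hence $\log(1/s_k)=\Theta(\lambda^k)$. At $h=s_k/4$ we get $\kappa^{-k}=\Theta(\log^\eta(1/h))$, and (11) proves (a).

**Step 4. Proof of (b).** For each $m\ge1$, take a generation of $\lfloor32^{md}/(2^{d+1}m^2)\rfloor$ cubes with $s_j=32^{-m}$. The cubes $D_j'$ have dyadic sides and total volume less than one, so they can be placed greedily on the dyadic grid, largest first.

Set $p_j=s_j/(j\log^2(j+2))$. Since $s_j=j^{-1/d+o(1)}$,
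$$\log(1/q_k)=(1+1/d+o(1))\,k\log k .$$
Let $k$ be the last index of a generation, and let $h=s_k/4$. Then $s_j>h/8$ exactly when $j\le k$, so (12) gives $L_h^*\le k^{O(1)}/q_k$. With (11), this yields
$$\frac{L_h(\pi_\kappa)}{L_h^*}\ge\kappa^{-k}k^{-O(1)},\qquad\frac{\log L_h^*}{\log\log L_h^*}\le\Big(1+\frac1d+o(1)\Big)k .$$
These give the lower bound in (b), and Theorem 1(b) gives the upper bound.

**Step 5. Proof of (c).** Here we use a lock with finitely many stages, in each of which the path can wait. Let
$$K=\lfloor(M_p/32)^{d/(d+1)}\rfloor\ge M_p^{d/(d+1)}/64,\qquad\ell=\lceil(K+1)^{1/d}\rceil\le4K^{1/d}.$$
Choose distinct cubes $D_1,\dots,D_{K+1}$ from the grid of side $1/\ell$, and define $D_0$ and $f_j$ as before. The *core* of $D_j$ is the concentric cube of half the side. Let $g_j$ be the uniform density on the core. Let $\psi_j:\mathcal X\to[0,1]$ be $4\ell$-Lipschitz, equal to one on the core, and zero off the interior of $D_j$. For $\delta\in(0,1)$, set
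$$p(\cdot|x,1)=f_0+\sum_{j=1}^K\psi_j(x)\big((1-\delta)g_j+\delta f_{j+1}-f_0\big),\qquad p(\cdot|x,a)=f_0\quad(a\ne1).$$
Assumption 1 holds with $\int W\le8\ell K\le32K^{1+1/d}\le M_p$.

Fix $h=1/(4\ell)$, so that the interior of each $D_j$ contains a ball of the net. From the center of $D_1$, leaving $D_0$ takes expected time at least $1/\delta$ under any policy. Conversely, consider trials that play action 2 and then play action 1 while the path remains in the cores. They have mean length $O(1/\delta)$. They enter any given $D_j$ at a uniform point, with probability bounded below independently of $\delta$. Hence $L_h^*=\Theta(1/\delta)$ as $\delta\to0$. The same trials verify Assumption 2.

Now run $\pi_\kappa$ from the center of $D_1$. Since $\kappa\le1/2$, for $1\le j\le K$,
$$\Pr(x_{t+1}\in D_{j+1})\le\tfrac12\Pr(x_t\in D_{j+1})+\tfrac\delta2\Pr(x_t\in D_j).$$
By induction on $t$, $\Pr(x_t\in D_{j+1})\le\delta^j$. Thus $L_h(\pi_\kappa)\ge\delta^{-K}/2\ge c\,(L_h^*)^K$, which proves (c). ∎
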